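\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,a4wide,hyperref}

\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathbf H}
\newcommand{\cmin}{\mathfrak c_{\min}}
\newcommand{\cmax}{\mathfrak c_{\max}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\title{A Short Route from Eigenvalue Deviations to Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dallaporta and De Castro showed that a deviation inequality for the extreme
eigenvalues of a random matrix yields an explicit region of stable and robust
sparse recovery (SRSR), together with bounds on the Restricted Isometry
Constants (RICs). This note gives a short, self-contained proof. Both halves
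of the argument compare the Gram matrix with a suitable multiple of the
identity. In the probabilistic half, this turns the threshold into a one-line
identity. In the deterministic half, it lets us work on a single set of $2s$
columns, with no decomposition of the tail of the error into blocks or into a
convex combination of sparse vectors. The same lines give the optimal
threshold $1/\sqrt2$ of Cai and Zhang in place of $4/\sqrt{41}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Recovery Problem}
Let $\M$ be a real $(n\times p)$ matrix. One observes $y=\M x_0+\mathbf e$
with $\|\mathbf e\|_2\le\eta$, and estimates $x_0\in\R^p$ by
\begin{equation}\label{eq:BP}
\hat x\in\arg\min\big\{\|x\|_1:\ \|y-\M x\|_2\le\eta\big\}.
\end{equation}
Write $\Sigma_s$ for the vectors having at most $s$ nonzero entries, and
$\sigma_s(x_0)_1$ for the $\ell_1$-distance from $x_0$ to $\Sigma_s$. We say
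that SRSR of order $s$ holds with constants $C,D$ if, for all
$x_0,\mathbf e,\eta,\hat x$ as above,
\[
\|\hat x-x_0\|_1\le C\sigma_s(x_0)_1+D\sqrt s\,\eta
\qquad\text{and}\qquad
\|\hat x-x_0\|_2\le \frac C{\sqrt s}\sigma_s(x_0)_1+D\eta .
\]
The RICs $\cmin(r,\M)$ and $\cmax(r,\M)$ are the least nonnegative numbers
such that
\[
\forall x\in\Sigma_r,\qquad
(1-\cmin)\|x\|_2^2\le\|\M x\|_2^2\le(1+\cmax)\|x\|_2^2 .
\]
The ratio $\gamma(r,\M):=(1+\cmax)/(1-\cmin)\in[1,\infty]$ is nondecreasing in
$r$. For a set of indices $R$, the matrix $\M_R$ consists of the columns
indexed by $R$, and $x_R$ is the vector $x$ with its entries outside $R$ set to
zero.

\subsection{Main Result: a Short Proof that Deviations Give SRSR}
Let $\M$ be random, with $n/p\to\delta$ and $s/n\to\rho$. Suppose that the
extreme eigenvalues of each Gram matrix $\M_R^\star\M_R$ with $|R|=2s$ obey a
deviation inequality with rate function $\W$. The main result of Dallaporta and
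De Castro \cite{DDC} is an explicit condition on $(\delta,\rho,\W)$ under which
SRSR fails with exponentially small probability. It has two halves. Their
Theorem~2 goes from $\W$ to the RICs and to a bound on $\gamma(2s,\M)$, and
their Theorem~1 goes from this bound to SRSR. Their Theorem~3 is the analogue
of Theorem~2 for singular values.

We prove all three statements, under the same numbers and without appeal to any
outside result. Our versions contain a free parameter. One value of it returns
the constants of \cite{DDC}, and a larger value is allowed. For instance, when
$\M$ has independent $\mathcal N(0,1/n)$ entries, we get SRSR with high
probability as soon as $\sqrt{2\rho}<\sqrt2-1$ and
\begin{equation}\label{eq:gauss}
\delta>\frac1{2\rho}\exp\Big[1-\frac1{4\rho}\big(\sqrt2-1-\sqrt{2\rho}\big)^2\Big].
\end{equation}
In \cite[(1.6)]{DDC}, the place of $\sqrt2-1\simeq0.414$ is taken by
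$(\sqrt{41}-5)/4\simeq0.351$.

\subsection{Byproduct Result: the Optimal Condition on the RICs}
Theorem~1 of \cite{DDC} requires
$\gamma(2s,\M)<(4+\sqrt{41})^2/25\simeq4.329$. The argument of
Appendix~\ref{app:det} needs less.

\begin{thm}\label{thm:det}
Let $1\le s\le p$. If
\begin{equation}\label{eq:sharp}
\gamma(2s,\M)<3+2\sqrt2\simeq5.828,
\end{equation}
then SRSR of order $s$ holds. Writing $1-\cmin(2s,\M)=\mu-\nu$ and
$1+\cmax(2s,\M)=\mu+\nu$, Condition \eqref{eq:sharp} reads $\sqrt2\,\nu<\mu$,
and one can take
\[
C=\frac{4\mu}{\mu-\sqrt2\,\nu},\qquad D=\frac{4\sqrt{\mu+\nu}}{\mu-\sqrt2\,\nu}.
\]
\end{thm}

\begin{rem}
The threshold is not new. The matrix $\M/\sqrt\mu$ has symmetric isometry
constant $\cmin\vee\cmax$ at most $\nu/\mu$, so \eqref{eq:sharp} is the
scale-invariant form of the bound $1/\sqrt2$ of Cai and Zhang \cite{CZ}. By the
examples of Davies and Gribonval \cite{DG}, no larger bound works for all $s$.
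Our contribution is the proof.
\end{rem}

\subsection{From a centered Gram matrix to SRSR}
The deterministic half rests on one choice. Let $S$ index the $s$ largest
entries of the error $v=\hat x-x_0$, and put
\[
z=(\mu I-\M^\star\M)v_S .
\]
We complete $S$ by the set $T$ of the $s$ largest remaining entries
\emph{of $z$}, whereas the usual proofs go on sorting $v$. Then
$\langle z,v\rangle$ is controlled by $\|z_S\|_2+\|z_T\|_2$. These are
orthogonal parts of the vector $z_{S\cup T}$, whose norm is at most
$\nu\|v_S\|_2$. This is where $\sqrt2$ comes from.

In the probabilistic half, set $\bar\rho=2\rho$. The Marchenko--Pastur edges
$(1\pm\sqrt{\bar\rho})^2$ have midpoint $1+\bar\rho$, so the hypothesis is a
tail bound for the distance from the Gram matrix to $(1+\bar\rho)I$. The
critical deviation in \cite{DDC} is just the level $t$ at which the radius
$2\sqrt{\bar\rho}+t$ reaches a given fraction of that midpoint.

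\subsection{Previous proofs and borrowed ideas}
The proof of \cite[Theorem~1]{DDC} adapts \cite[Theorem~6.13]{FR}, whose
constant $4/\sqrt{41}$ is due to Andersson and Str\"omberg \cite{AS}, to the
asymmetric setting of Foucart and Lai \cite{FL}. It cuts the error into sorted
blocks, proves a two-parameter polarization inequality and maximizes an
auxiliary function. It also quotes a refined $\ell_1$--$\ell_2$ inequality and
the robust null space theorem \cite[Lemma~6.14 and Theorem~4.22]{FR}. There is
a short version of the block argument \cite[Theorem~6.9]{FR}, but it stops at
the constant $1/3$, which is too small for the result of \cite{DDC}.

Cai and Zhang \cite{CZ} reach $1/\sqrt2$ by another route. They show by
induction that the tail of the error is a convex combination of sparse vectors,
insert these vectors into a quadratic identity with tuned parameters, and solve
a quadratic inequality. Xu and Xu \cite{XX} found such a decomposition
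independently, and Traonmilin and Gribonval \cite{TG} extended the method to
general cones. Sharp thresholds for penalized estimators were obtained recently
by R.~Y.~Zhang \cite{Z}. The papers \cite{CZ,Z} also cover orders other than
$2s$, which we do not consider.

Here the decompositions are replaced by the two-line estimate \eqref{eq:tail},
and no polarization or tuning is left. That estimate is classical. It is the
duality between the sum of the $s$ largest magnitudes and the norm
$\|\cdot\|_\infty\vee s^{-1}\|\cdot\|_1$, see \cite[Chapter~IV]{B}, and so it is
the dual form of the decomposition of \cite{CZ,XX}. The cone inequality and the
pairing of $\M v$ with $\M v_S$ are standard \cite{FR}. Restricting
$I-\M^\star\M$ to a union of supports is familiar from the analysis of
iterative hard thresholding \cite{BD}, \cite[Chapter~6]{FR}. We are not aware
of an earlier proof that combines these ingredients as we do.

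The probabilistic half remains a union bound over supports, as in
\cite{CT,BCT,DDC}, and the gain there is more modest. The proof in \cite{DDC}
uses Stirling's formula, bounds each RIC separately, inverts $\W$, selects an
intermediate deviation level, and verifies the bound on $\gamma$ by computing
with $\sqrt{41}$. We get the bound on $\gamma$ from one event at one level,
with none of these steps.

\subsection{Outline}
The probabilistic theorems and the Gaussian example are in
Section~\ref{sec:main}. The three theorems are proved in
Appendix~\ref{app:proofs}.

\section{From rate functions to RICs and recovery}\label{sec:main}

Fix $0<q_0\le\sqrt2-1$ and set
\begin{equation}\label{eq:const}
\rho_0:=\frac{q_0^2}2,\qquad
\tau_0:=\frac{2}{q_0+1/q_0},\qquad
\gamma_0:=\frac{1+\tau_0}{1-\tau_0}=\Big(\frac{1+q_0}{1-q_0}\Big)^2 .
\end{equation}
The constants of \cite{DDC} correspond to $q_0=(\sqrt{41}-5)/4$, for which
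$1/q_0=(\sqrt{41}+5)/4$; see Section~\ref{sec:table}. Since
$\gamma_0\le3+2\sqrt2$, Theorem~\ref{thm:det} gives
\[
\big\{\gamma(2s,\M)<\gamma_0\big\}\subset\big\{\text{SRSR of order $s$ holds}\big\}.
\]

From now on, $\M=\M^{(n)}$ is a sequence of random $(n\times p)$ matrices with
$n/p\to\delta\in(0,1)$. We fix $0<\rho<\rho_0$ and write
\[
\bar\rho:=2\rho,\qquad r:=\lfloor\bar\rho n\rfloor,\qquad
h:=\delta^{-1}\Ent(\bar\rho\delta),
\]
where $\Ent(x):=-x\log x-(1-x)\log(1-x)$. A \emph{rate function} on $[0,a)$ is
a continuous, strictly increasing map $t\mapsto\W(\bar\rho,t)$ on this interval
that vanishes at $0$.

The probability bounds below hold for all sufficiently large $n$. This is also
what is proved in \cite{DDC}; the limit $n/p\to\delta$ says nothing about $p$
at a given $n$.

\subsection{Using eigenvalues}

\begin{thm}\label{thm:eig}
Let $\W(\bar\rho,\cdot)$ be a rate function on $[0,\tau_0)$. Assume that, for
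all $n\ge n_0(\bar\rho)$, all $R$ with $|R|=r$ and all $0<t<\tau_0$, the
largest and smallest eigenvalues $\lambda_1,\lambda_r$ of $\M_R^\star\M_R$
satisfy
\begin{equation}\label{eq:dev1}
\Prob\Big\{\big(\lambda_1-(1+\sqrt{\bar\rho})^2\big)\vee
\big((1-\sqrt{\bar\rho})^2-\lambda_r\big)\ge t\Big\}
\le c(\bar\rho)e^{-n\W(\bar\rho,t)}.
\end{equation}
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:cond}
\delta>\frac1{2\rho}\exp\Big\{1-\frac1{2\rho}\W(2\rho,t_*)\Big\}
\end{equation}
with
$t_*:=2\tau_0(\sqrt\rho-\sqrt{\rho_0})\big(\sqrt\rho-\frac1{2\sqrt{\rho_0}}\big)$,
then there is $D_1=D_1(\delta,\rho)>0$ such that
\begin{equation}\label{eq:concl}
\Prob\Big\{\gamma(2s,\M)<\gamma_0\ \text{for all}\ s\le\lfloor\rho n\rfloor\Big\}
\ge1-c(2\rho)e^{-nD_1}.
\end{equation}
\item[(ii)] If $h=\W(\bar\rho,t_0)$ for some $t_0\in[0,\tau_0)$, then for every
$\varepsilon>0$ there is $D_2=D_2(\bar\rho,\delta,\varepsilon)>0$ such that
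\begin{equation}\label{eq:ric}
\Prob\Big\{\cmin(r,\M)\ge\Psi_{\min}+\varepsilon\ \text{ or }\
\cmax(r,\M)\ge\Psi_{\max}+\varepsilon\Big\}\le c(\bar\rho)e^{-nD_2},
\end{equation}
where $\Psi_{\min}:=\sqrt{\bar\rho}(2-\sqrt{\bar\rho})+t_0$ and
$\Psi_{\max}:=\sqrt{\bar\rho}(2+\sqrt{\bar\rho})+t_0$.
\end{enumerate}
\end{thm}

\begin{rem}
With $q_0=(\sqrt{41}-5)/4$, this contains \cite[Theorem~2]{DDC}. There, the
Gram matrices of a given size share one law, which satisfies \eqref{eq:dev1} at
every ratio $\bar\rho<2\rho_0$ (a bound rounded to $0.1230$ in
\cite[(1.3)]{DDC}). We use only one ratio and do not need equal laws. The
prefactor $c(2\rho)$ in \eqref{eq:concl} is half of the one in \cite{DDC}.
\end{rem}

\subsection{Using singular values}
In the same way, the next statement contains \cite[Theorem~3]{DDC}.

\begin{thm}\label{thm:sing}
Let $\W(\bar\rho,\cdot)$ be a rate function on $[0,q_0)$. Assume that, for all
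$n\ge n_0(\bar\rho)$, all $R$ with $|R|=r$ and all $0<t<q_0$, the largest and
smallest singular values $\sigma_1,\sigma_r$ of $\M_R$ satisfy
\begin{equation}\label{eq:dev2}
\Prob\Big\{\big(\sigma_1-(1+\sqrt{\bar\rho})\big)\vee
\big((1-\sqrt{\bar\rho})-\sigma_r\big)\ge t\Big\}
\le c(\bar\rho)e^{-n\W(\bar\rho,t)}.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:cond} holds with $t_*:=\sqrt{2\rho_0}-\sqrt{2\rho}$,
then \eqref{eq:concl} holds for some $D_1(\delta,\rho)>0$.
\item[(ii)] If $h=\W(\bar\rho,t_0)$ for some $t_0\in[0,q_0)$, then for every
$\varepsilon>0$ the bound \eqref{eq:ric} holds for some
$D_2(\bar\rho,\delta,\varepsilon)>0$, with
\[
\Psi_{\min}:=(\sqrt{\bar\rho}+t_0)(2-\sqrt{\bar\rho}-t_0)\le1,\qquad
\Psi_{\max}:=(\sqrt{\bar\rho}+t_0)(2+\sqrt{\bar\rho}+t_0).
\]
\end{enumerate}
\end{thm}

\subsection{The Gaussian case}
Davidson and Szarek \cite[Theorem~II.13]{DS} proved the following. For an
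$(n\times r)$ matrix with independent $\mathcal N(0,1/n)$ entries, $r\le n$ and
$t>0$, each of the events
\[
\big\{\sigma_1\ge1+\sqrt{r/n}+t\big\},\qquad
\big\{\sigma_r\le1-\sqrt{r/n}-t\big\}
\]
has probability at most $e^{-nt^2/2}$. As $r/n\le\bar\rho$, this gives
\eqref{eq:dev2} with $c=2$ and $\W(\bar\rho,t)=t^2/2$. Theorems~\ref{thm:det}
and~\ref{thm:sing} with $q_0=\sqrt2-1$ then yield the region \eqref{eq:gauss}.

\subsection{Summary of the constants}\label{sec:table}
The table lists the values of \eqref{eq:const} in the two cases of interest.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $q_0$ & $\tau_0$ & $\rho_0$ & $\gamma_0$\\
\hline\hline
As in \cite{DDC} & $\frac{\sqrt{41}-5}4$ & $\frac4{\sqrt{41}}$ &
$\frac{33-5\sqrt{41}}{16}\simeq0.0615$ & $\frac{(4+\sqrt{41})^2}{25}\simeq4.329$\\
\hline
Largest allowed & $\sqrt2-1$ & $\frac1{\sqrt2}$ &
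$\frac{3-2\sqrt2}2\simeq0.0858$ & $3+2\sqrt2\simeq5.828$\\
\hline
\end{tabular}
\end{center}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
Put $v=\hat x-x_0$ and $\sigma=\sigma_s(x_0)_1$. Entries are always ranked by
magnitude, with ties broken arbitrarily. Since $x_0$ is feasible in
\eqref{eq:BP}, we have $\|\M v\|_2\le2\eta$ and, if $S_0$ indexes the $s$
largest entries of $x_0$,
\[
\|x_0\|_1\ge\|x_0+v\|_1\ge\|x_0\|_1-2\sigma-\|v_{S_0}\|_1+\|v_{S_0^c}\|_1 .
\]
Thus $\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1+2\sigma$. This remains true when $S_0$ is
replaced by the set $S$ indexing the $s$ largest entries of $v$. With $u=v_S$,
$w=v_{S^c}$ and $L=\|u\|_2+2\sigma/\sqrt s$, we get
\begin{equation}\label{eq:cone}
\|u\|_2\le L,\qquad\|w\|_\infty\le L/\sqrt s,\qquad\|w\|_1\le\sqrt s\,L .
\end{equation}
In particular $\|v\|_1\le2\sqrt s\,L$ and
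$\|v\|_2^2\le\|u\|_2^2+\|w\|_\infty\|w\|_1\le2L^2$. So it suffices to show that
$2L\le C\sigma/\sqrt s+D\eta$.

Let $z=(\mu I-\M^\star\M)u$. Let $T$ index the $s$ largest entries of $z$
outside $S$, or all of them if there are fewer than $s$. The set $R=S\cup T$
contains the support of $u$ and has at most $2s$ elements. The symmetric matrix
$\mu I-\M_R^\star\M_R$ therefore has its spectrum in $[-\nu,\nu]$, and
\begin{equation}\label{eq:rip}
\|z_S\|_2+\|z_T\|_2\le\sqrt2\,\|z_R\|_2\le\sqrt2\,\nu\|u\|_2 .
\end{equation}
Let $\theta=\max_{i\notin R}|z_i|$, with $\theta=0$ if no index is left. Then
$|z_i|\ge\theta$ on $T$ and $|T|\theta=s\theta$. By \eqref{eq:cone},
\begin{equation}\label{eq:tail}
\begin{aligned}
\langle z,w\rangle
&\le\sum_{i\in T}(|z_i|-\theta)|w_i|+\theta\|w\|_1\\
&\le\frac L{\sqrt s}\big(\|z_T\|_1-s\theta\big)+\theta\sqrt s\,L
=\frac L{\sqrt s}\|z_T\|_1\le L\|z_T\|_2 .
\end{aligned}
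\end{equation}
Also $\langle z,u\rangle\le L\|z_S\|_2$. Since
$\langle u,v\rangle=\|u\|_2^2$, the definition of $z$ and \eqref{eq:rip} give
\[
\mu\|u\|_2^2=\langle z,u+w\rangle+\langle\M u,\M v\rangle
\le\big(\sqrt2\,\nu L+2\sqrt{\mu+\nu}\,\eta\big)\|u\|_2 .
\]
Hence $\mu\|u\|_2\le\sqrt2\,\nu L+2\sqrt{\mu+\nu}\,\eta$, which is trivially
true if $u=0$. Adding $2\mu\sigma/\sqrt s$ to both sides yields
\[
(\mu-\sqrt2\,\nu)L\le2\mu\sigma/\sqrt s+2\sqrt{\mu+\nu}\,\eta ,
\]
which is the required bound on $L$. \qed

\subsection{Proof of Theorem~\ref{thm:eig}}
We state the union bound in a form that serves both remaining theorems.

\begin{lem}\label{lem:union}
Let $J$ be an open interval containing $1$, and let $W>h$. Suppose that, for
large $n$ and each $R$ of size $r$, the matrix $\M_R^\star\M_R$ has an
eigenvalue outside $J$ with probability at most $ce^{-nW}$. Then, for large
$n$,
\[
\Prob\big\{1-\cmin(r,\M)\in J\ \text{ and }\ 1+\cmax(r,\M)\in J\big\}
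\ge1-ce^{-n(W-h)/2}.
\]
\end{lem}

\begin{proof}
Each of $1-\cmin$ and $1+\cmax$ is either $1$ or an eigenvalue of some
$\M_R^\star\M_R$ with $|R|=r$. So the event fails with probability at most
$\binom pr ce^{-nW}$. Taking $x=r/p$ in $\binom pr x^r(1-x)^{p-r}\le1$ gives
$\binom pr\le e^{p\Ent(r/p)}=e^{n(h+o(1))}$.
\end{proof}

The event in \eqref{eq:dev1} says exactly that $\M_R^\star\M_R$ has an
eigenvalue outside
\[
J_t:=\big\{\lambda:\ |\lambda-(1+\bar\rho)|<2\sqrt{\bar\rho}+t\big\}.
\]
This interval contains $1$. So Lemma~\ref{lem:union} applies to $J_t$ whenever
$0<t<\tau_0$ and $\W(\bar\rho,t)>h$.

\smallskip
(i) By \eqref{eq:const},
\[
t_*=\tau_0(q_0-\sqrt{\bar\rho})(1/q_0-\sqrt{\bar\rho})
=\tau_0(1+\bar\rho)-2\sqrt{\bar\rho}.
\]
The first form shows that $0<t_*<\tau_0$. The second shows that $J_{t_*}$ has
the positive endpoints $(1+\bar\rho)(1\pm\tau_0)$, whose ratio is $\gamma_0$.
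Taking logarithms in \eqref{eq:cond} and using $\Ent(x)\le x\log(e/x)$, we get
\begin{equation}\label{eq:gap}
\W(\bar\rho,t_*)>\bar\rho\log\frac e{\bar\rho\delta}\ge h .
\end{equation}
On the event of the lemma, $\gamma(2s,\M)\le\gamma(r,\M)<\gamma_0$ for all
$s\le\lfloor\rho n\rfloor$. This is \eqref{eq:concl}, with
$D_1=(\W(\bar\rho,t_*)-h)/2$.

\smallskip
(ii) We have $J_{t_0}=(1-\Psi_{\min},1+\Psi_{\max})$. Choose
$t\in(t_0,\tau_0)$ with $t\le t_0+\varepsilon$. Then $\W(\bar\rho,t)>h$, and
the lemma applied to $J_t$ gives \eqref{eq:ric}, with
$D_2=(\W(\bar\rho,t)-h)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:sing}}
For $0\le t<q_0$ we have $\sqrt{\bar\rho}+t<2q_0<1$. So the event in
\eqref{eq:dev2} says that $\M_R^\star\M_R$ has an eigenvalue outside
\[
J_t:=\big((1-\sqrt{\bar\rho}-t)^2,\ (1+\sqrt{\bar\rho}+t)^2\big),
\]
an interval containing $1$. For (i), we have $t_*=q_0-\sqrt{\bar\rho}\in(0,q_0)$,
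and the endpoints $(1\pm q_0)^2$ of $J_{t_*}$ have ratio $\gamma_0$. Condition
\eqref{eq:cond} again implies \eqref{eq:gap}, so Lemma~\ref{lem:union} gives
\eqref{eq:concl}. For (ii), apply the lemma to $J_t$, with $t\in(t_0,q_0)$ so
close to $t_0$ that the endpoints of $J_t$ lie within $\varepsilon$ of those of
$J_{t_0}=(1-\Psi_{\min},1+\Psi_{\max})$. \qed

\end{document}
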